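# A Necessary and Sufficient Phase Condition for Finite-Time Sliding in Collocated Diffusion Equations under Discontinuous Integral Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A PI controller whose integrator is also fed by a relay is studied for linear self-adjoint diffusion plants with one collocated input and output. The plant has discrete spectrum, is stable under the proportional action, and is subject to a matched disturbance with Lipschitz constant $L$. Let $G$ be its transfer function, including the proportional action, and let $\gamma=\inf_\omega \operatorname{Re}G(i\omega)/|G(i\omega)|$. It is proved that a sufficiently large relay gain enforces a sliding mode in finite time, for every initial state and every such disturbance, if and only if $\gamma>0$. Without the linear integral term, the critical gain lies between $2L/(\pi\gamma)$ and $2L/\gamma$. For actuator profiles of class $L^2$ with nonzero mean on bounded Lipschitz domains, the condition always holds under boundary actuation and never under in-domain actuation. For the one-dimensional heat equation with the proportional gain of Gutiérrez-Oribio, Orlov, Stefanou and Plestan, any relay gain above $3L/2$ gives finite-time sliding and exponential tracking, whatever the integral gain. Every relay gain up to $1.28L$ admits persistent oscillations, so their condition that it exceed $L$ is not sufficient.

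## I. INTRODUCTION

A heat process is usually actuated and measured at its boundary. It is therefore desirable to cancel an unknown disturbance exactly, with a continuous heat flux, using only the temperature at the actuator.

Second-order sliding modes reject Lipschitz disturbances when more is available. Distributed sensing and actuation are used in [2], and the time derivative of the boundary temperature in [3]. In [4], the super-twisting algorithm is applied to a spatial average of the state. A Filippov theory for integro-differential input–output models, including a heat equation, is developed in [5].

Gutiérrez-Oribio, Orlov, Stefanou and Plestan [1] proposed a controller that needs none of this. It is a PI law with the sign of the boundary error added under the integral. Assuming that solutions exist, they state global exponential stability when, besides conditions on the PI gains, the relay gain exceeds $L$ [1, Theorem 3]. Their proof applies Young's inequality in the wrong direction, and the statement is disproved below.

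The difficulty is that the relay sees relative degree $3/2$, and the plant remembers all earlier switchings. Fractional integrals of the sign function are treated in [6] with the memory reset at each zero of the output, which cannot be done to a heat conductor. On the basis of harmonic balance, Boiko [7], [8] associated finite-time convergence with a positive *phase deficit*. For a relay, this is the high-frequency angle between the Nyquist plot and the negative real axis. Harmonic balance is approximate, however, and does not prove convergence.

In this paper, a positive phase deficit is proved to be necessary and sufficient for robust finite-time sliding at large gain, for all stable self-adjoint collocated plants with discrete spectrum (Theorem 3). Without the linear integral term, the critical gain is determined within a factor of two. For the plant and PI gains of [1], it lies between $1.28L$ and $1.5L$ (Theorem 4); its exact value is not obtained. The main tool is the $\ell^1$ norm of the modal heat fluxes. It decreases between any two zeros of the output, however the switchings accumulate.

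Section II introduces the plants and establishes existence of solutions. Section III constructs self-oscillations, and Section IV proves finite-time sliding. Section V treats the heat equation. Section VI concludes.

**Notation.** Convolution on the half-line is denoted by $*$, and $x^+=\max(x,0)$. The map $\operatorname{Sign}$ is the set-valued sign, with $\operatorname{Sign}0=[-1,1]$. Constants $C$ may change from line to line.

## II. PROBLEM STATEMENT

The plant of [1] is
$$u_t=du_{xx},\qquad u_x(0,t)=0,\qquad u_x(D,t)=q+\varphi(t),\tag{1}$$
where $d,D>0$ and $\varphi$ is Lipschitz with $|\dot\varphi|\le L$, $L>0$. The output $u(0,t)$ is to track $r(t)$. Let $(\bar u,\bar q)$ solve (1) with $\varphi=0$ and $\bar u(0,t)=r(t)$; such pairs are supplied by flatness [9]. With $\tilde u=u-\bar u$ and $\sigma=\tilde u(D,t)$, the controller is
$$q=\bar q-k\sigma+\nu,\qquad \dot\nu\in-\lambda_2\sigma-\lambda_3\operatorname{Sign}\sigma,\tag{2}$$
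where $k>0$, $\lambda_2\ge0$ and $\lambda_3>0$. In [1], $k=\lambda_1/D_n$, and the condition imposed there on $\lambda_1$ gives $kD>1$.

More generally, let $V\subset H\subset V'$ be real Hilbert spaces, with $V$ densely and compactly embedded in $H$. The product and norm of $H$ are $(\cdot,\cdot)$ and $\|\cdot\|$. Let $A$ be the operator of a symmetric, continuous, coercive form $a$ on $V$, and let $0\ne c\in V'$. The closed loop to be studied is
$$\dot z+Az=c\,\delta,\qquad \sigma=\langle c,z\rangle,\qquad \dot\delta\in-\lambda_2\sigma-\lambda_3\operatorname{Sign}\sigma+\dot\varphi .\tag{3}$$
The loop (1), (2) has this form with $z=\tilde u$, $\delta=\nu+\varphi$, $V=H^1(0,D)$ and
$$\|w\|^2=\frac1d\int_0^Dw^2,\qquad a(w,w)=\int_0^Dw_x^2+kw(D)^2,\qquad \langle c,w\rangle=w(D).$$

A *solution* consists of a locally absolutely continuous $\delta$ on $[0,\infty)$ and the corresponding mild solution $z$, such that the inclusion holds almost everywhere. Put $\Gamma=(\|z\|^2+\delta^2)^{1/2}$. Uniqueness is neither assumed nor claimed.

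**Definition 1.** The loop (3) is *robustly sliding*, with rate $\mu>0$, if for every $R>0$ there are finite numbers $T(R)$ and $B(R)$, both tending to zero with $R$, such that
$$\sigma(t)=0\quad(t\ge T(R)),\qquad \Gamma(t)\le B(R)e^{-\mu t}\quad(t\ge0)$$
for all disturbances with $|\dot\varphi|\le L$ and all solutions with $\Gamma(0)\le R$.

The bound $B$ need not be linear in $R$. For a fixed plant and fixed $\lambda_2$, scaling shows that the property depends only on $\lambda_3/L$. It is preserved when $L$ decreases. Hence there is a *critical ratio* $\kappa_*\in[0,\infty]$ above which it holds and below which it fails. The objective is to estimate $\kappa_*$.

Let $\alpha_j>0$ be the eigenvalues of $A$, let $c_j$ be the coordinates of $c$ in an orthonormal eigenbasis, and put $\rho_j=c_j^2/\alpha_j$. Then $\sum\rho_j<\infty$. The transfer function and the step response from $\delta$ to $\sigma$ are
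$$G(s)=\sum_j\frac{c_j^2}{s+\alpha_j},\qquad W(t)=\sum_j\rho_j(1-e^{-\alpha_jt}).$$
The function $W$ is continuous, bounded, strictly increasing and concave. It is smooth for $t>0$, and $W(0)=0$. Define
$$\gamma=\inf_{\omega>0}\frac{\operatorname{Re}G(i\omega)}{|G(i\omega)|}.\tag{4}$$
This is the sine of the infimal angle between the Nyquist plot of $G(s)/s$ and the negative real axis. The quotient in (4) is positive and continuous on $[0,\infty)$. Thus $\gamma>0$ means precisely that the high-frequency phase deficit, taken as a lower limit, is positive.

**Lemma 1.** A solution exists for every initial state in $H\times\mathbb R$. For every solution, $p=\dot z$ belongs to $C((0,\infty);V)$ and satisfies $\dot p+Ap=c\dot\delta$. Moreover,
$$\sigma=\sigma_0+W*\dot\delta,\qquad \sigma_0(t)=\langle c,e^{-At}z(0)\rangle+\delta(0)W(t).\tag{5}$$
If $\Gamma(0)\le R$ and $0<t\le T$, then
$$|\sigma(t)|\le C_T\Big(\frac R{\sqrt t}+t\Big),\quad \Gamma(t)+\int_0^t|\dot\delta|\le C_T(R+t),\quad \|p(t)\|\le C_T\Big(\frac Rt+\sqrt t\Big),\tag{6}$$
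where $C_T$ does not depend on $R$, the solution or the disturbance.

*Proof.* Formula (5) follows from variation of constants and integration by parts. The spectral expansion gives $\|e^{-At}c\|\le Ct^{-1/2}$, and $|\dot\delta|\le\lambda_2|\sigma|+\lambda_3+L$. Gronwall's inequality in (5) then gives the first bound, and the second follows from it. The third follows from
$$p(t)=-Ae^{-At}z(0)+e^{-At}c\,\delta(0)+\int_0^te^{-A(t-s)}c\,\dot\delta(s)\,ds .$$
For $t$ in a compact interval $[t_0,T]\subset(0,\infty)$, the part of the integral over $(t_0/2,t)$ has coordinates bounded by $C|c_j|/\alpha_j$. Its expansion therefore converges uniformly in $V$. The remaining terms are smooth with values in $V$.

For existence, replace $\operatorname{Sign}\sigma$ by $\tanh(\sigma/\epsilon)$. Then (5) is a Volterra equation with a Lipschitz nonlinearity. It has a global solution $\sigma_\epsilon$, and (6) holds uniformly in $\epsilon$. The functions $\sigma_\epsilon-\sigma_0$ are locally bounded and equicontinuous. Along a subsequence they converge locally uniformly, while $\tanh(\sigma_\epsilon/\epsilon)$ converges weakly-$*$ in $L^\infty$. The latter limit lies in $\operatorname{Sign}\sigma$ almost everywhere, and (5) passes to the limit. ∎

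## III. SELF-OSCILLATIONS

Lower bounds on $\kappa_*$ come from symmetric periodic solutions, constructed in the manner of Tsypkin [10]. For a half-period $\ell>0$ and $0\le s\le\ell$, put
$$K^j_\ell(s)=\frac12-\frac{e^{-\alpha_js}}{1+e^{-\alpha_j\ell}},\qquad K_\ell=\sum_j\rho_jK^j_\ell,\qquad \kappa(\ell)=\frac{\int_0^\ell|K_\ell|}{\int_0^\ell K_\ell}.$$
Each $K_\ell^j$ is increasing and strictly concave, with opposite values at the two ends. Hence $\int_0^\ell K^j_\ell>0$, the function $K_\ell$ changes sign once, and $\kappa(\ell)>1$. Set
$$\kappa_p=\sup_{\ell>0}\kappa(\ell),\qquad \kappa_0=\limsup_{\ell\to0}\kappa(\ell).$$

**Lemma 2.** With $\omega=\pi/\ell$,
$$\frac2\pi\,\frac{|G(i\omega)|}{\operatorname{Re}G(i\omega)}\le\kappa(\ell)\le\frac1\gamma .$$

*Proof.* For odd $n$, direct integration gives
$$\int_0^\ell K_\ell(s)e^{-in\omega s}ds=\frac{G(in\omega)}{in\omega}.\tag{7}$$
Expanding a square wave in its Fourier series yields, for $0\le\theta\le1$,
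$$J_\ell(\theta):=\int_0^\ell K_\ell(s)\operatorname{sign}(s-\theta\ell)\,ds=\frac{4\ell}{\pi^2}\sum_{n=1,3,\dots}\frac{\operatorname{Re}[e^{in\pi\theta}G(in\omega)]}{n^2}.\tag{8}$$
Since $\kappa(\ell)=\max_\theta J_\ell(\theta)/J_\ell(0)$, the upper bound follows term by term. By (7), $\int_0^\ell|K_\ell|\ge\ell|G(i\omega)|/\pi$. Since $\operatorname{Re}G(i\omega)$ decreases in $\omega$, (8) gives $J_\ell(0)\le\frac\ell2\operatorname{Re}G(i\omega)$. This proves the lower bound. ∎

**Theorem 1.** Suppose that either (a) $\lambda_2=0$ and $\lambda_3<\kappa_pL$, or (b) $\lambda_2\ge0$ and $\lambda_3<\kappa_0L$. Then, for some periodic disturbance with $|\dot\varphi|\le L$, the loop (3) has a periodic solution whose output $\sigma$ has only isolated zeros. In case (b), $\sup_t\Gamma(t)$ can be made arbitrarily small.

*Proof.* Choose $\ell$ such that $L'=\lambda_3/\kappa(\ell)<L$. On $(0,\ell)$ let
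$$F(t)=\lambda_3-L'\operatorname{sign}K_\ell(\ell-t).$$
This is a positive step function with one upward jump. Define a continuous $\delta$ by $\dot\delta=-F$ on $(0,\ell)$ and $\delta(t+\ell)=-\delta(t)$, and let $z$ be the antiperiodic response. By (7),
$$\sigma(t)=\int_0^\ell K_\ell(s)\dot\delta(t-s)\,ds .$$
Hence $-\sigma(0)=\sigma(\ell)=-\lambda_3\int K_\ell+L'\int|K_\ell|=0$.

To find the sign of $\sigma$, write $\dot\sigma=\sum c_j^2\xi_j$, where $\xi_j$ is the antiperiodic solution of $\dot\xi_j=-\alpha_j\xi_j+\dot\delta$. Since $F>0$, one has $\xi_j(0)>0$. Thus $-\dot\xi_j=\alpha_j\xi_j+F$ is positive at $0+$. It decays exponentially where $F$ is constant and jumps upward with $F$, so it stays positive. Therefore $\sigma$ is strictly concave on $[0,\ell]$ and positive inside.

The inclusion in (3) now holds with the antiperiodic function
$$\dot\varphi=\dot\delta+\lambda_3\operatorname{sign}\sigma+\lambda_2\sigma,\qquad |\dot\varphi|\le L'+\lambda_2\sup|\sigma| .$$
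This proves (a). For (b), let $\ell\to0$ along a sequence on which $L-L'$ is bounded below by a positive number. Then $\sup|\sigma|$ and $\sup\Gamma$ are $O(\ell)$. ∎

## IV. FINITE-TIME SLIDING

Until Theorem 3 it is assumed that $\gamma>0$. Then $c\notin H$, since otherwise $i\omega G(i\omega)\to\|c\|^2$ and $\gamma=0$.

### A. A nonquadratic Lyapunov functional

Since $c\notin H$, the space $V_0=\ker c$ is dense in $H$. Let $0<\mu_1\le\mu_2\le\cdots$ be the eigenvalues of the form $a$ restricted to $V_0$, with orthonormal eigenbasis $(e_n)$ of $H$. Put $k_0=1/G(0)$ and $h=k_0A^{-1}c$, so that $\langle c,h\rangle=1$ and $a(h,\cdot)=k_0c$. For $t>0$ define
$$\eta_n=(h,e_n)(p,e_n),\qquad S=\sum_n|\eta_n|\le\|h\|\,\|p\| .$$

Test the equation for $p$ with $e_n$, using $p-\dot\sigma h\in V_0$ and $a(h,e_n)=0$. Test the equation for $z$ with $h$. With $b_n=\mu_n(h,e_n)^2$, the results are
$$\dot\eta_n=-\mu_n\eta_n+b_n\dot\sigma,\qquad \delta=k_0\sigma+\sum_n\eta_n .\tag{9}$$

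The kernel $\Pi(t)=\sum b_ne^{-\mu_nt}$ is integrable. Relations (9) do not involve the feedback. Applied to the ramp $\delta=t$ from rest, they give the classical reciprocity between Stieltjes and complete Bernstein functions [11]:
$$k_0(1*W)+\Pi*W=t,\qquad k_0W+\Pi*\dot W=1.\tag{10}$$

Suppose that the origin of time is moved to a positive zero of $\sigma$, and put $m(t)=\sum\mu_n\eta_n(0)e^{-\mu_nt}$. This function is integrable, and (9) gives $k_0\sigma+\Pi*\dot\sigma=1*(\dot\delta+m)$. Convolving with $\dot W$ and using (10) yields
$$\sigma=W*(\dot\delta+m).\tag{11}$$
Thus $m$ carries the whole effect of the past.

An *excursion* is an interval between two positive zeros of $\sigma$ inside which $\sigma\neq0$. On each excursion, (11) will be tested against a function built from
$$\chi_\ell(s)=\frac{2W(s)}{W(\ell)} .$$
This choice is suggested by the two-sided exit formula for Lévy processes with one-sided jumps [12, Ch. VII], but no probability is used below. Put
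$$\bar\kappa=\sup_{\ell>0}\frac{\int_0^\ell|\chi_\ell-1|}{\int_0^\ell(\chi_\ell-1)} .$$

**Lemma 3.** The denominators above are positive, and $1<\bar\kappa\le2\kappa_p$.

*Proof.* One has
$$2W(s)-W(\ell)=2\sum_j\rho_j(1+e^{-\alpha_j\ell})K^j_\ell(s).$$
The integral of this function over $(0,\ell)$ is at least $2\int K_\ell$. It changes sign once, at some $s_0\in(0,\ell/2)$.

For each $j$, the map $x\mapsto\int_0^\ell K^j_\ell(s)\operatorname{sign}(s-x)\,ds$ is concave. It is positive at $0$ and at $\ell/2$, hence also at $s_0$. Consequently,
$$\int_0^\ell|2W-W(\ell)|\le4\int_0^\ell K_\ell(s)\operatorname{sign}(s-s_0)\,ds\le4\int_0^\ell|K_\ell| .\qquad∎$$

The linear integral action is handled through the following condition.

**(M)** For every $\ell>0$ there are $\beta\in\mathbb R$ and $g\in L^1(0,\ell)$ such that $\chi=\beta W-W*g$ satisfies
$$\chi_\ell\le\chi\le2,\qquad g\le\lambda_2(\chi-1)\qquad\text{a.e. on }(0,\ell).$$

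If $\lambda_2=0$, then (M) holds with $\chi=\chi_\ell$ and $g=0$.

**Lemma 4.** Assume (M) and $\varepsilon:=\lambda_3/\bar\kappa-L>0$. Over an excursion of length $\ell$, the functional $S$ decreases by at least $\varepsilon\ell/4$.

*Proof.* Shift time so that the excursion is $(0,\ell)$. By symmetry, suppose that $\sigma>0$ there. Write $F=-\dot\delta=\lambda_2\sigma+f$, where $f=\lambda_3-\dot\varphi>0$, and let $E_n=e^{-\mu_n\ell}$. Integration by parts in (9) gives
$$\eta_n(\ell)=E_n\eta_n(0)-N_n,\qquad N_n=b_n\mu_n\int_0^\ell e^{-\mu_n(\ell-t)}\sigma(t)\,dt\ge0.\tag{12}$$
At both ends $\delta=\sum\eta_n$. Therefore
$$\sum_nN_n=\int_0^\ell F-\sum_n(1-E_n)\eta_n(0).$$
Since all $N_n$ are nonnegative, the triangle inequality gives
$$S(\ell)-S(0)\le\int_0^\ell F-2\sum_n(1-E_n)\eta_n(0)^+\le\int_0^\ell F-2\int_0^\ell m^+.\tag{13}$$

Take $\chi$ from (M) and put $\check\chi(t)=\chi(\ell-t)$. By (11) and $\sigma(\ell)=0$,
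$$\int_0^\ell\check\chi\,(m-F)=\beta\sigma(\ell)-(g*\sigma)(\ell)\ge-\lambda_2\int_0^\ell(\check\chi-1)\sigma .$$
Also $2m^+\ge\check\chi m$, because $0\le\chi\le2$. Inserting both facts in (13) eliminates the past:
$$S(\ell)-S(0)\le-\int_0^\ell(\check\chi-1)f .$$
Since $f>0$ and $\chi\ge\chi_\ell$, the right-hand side is at most
$$-\lambda_3\int_0^\ell(\chi_\ell-1)+L\int_0^\ell|\chi_\ell-1|\le-\varepsilon\int_0^\ell|\chi_\ell-1| .$$
Concavity gives $\chi_\ell(s)\ge2s/\ell$, so the last integral is at least $\ell/4$. ∎

### B. Reaching the sliding mode

Two matters remain. Excursions may accumulate, and the output might leave zero again after a long period of sliding.

**Lemma 5.** Under the assumptions of Lemma 4, let $t_1>0$ be a zero of $\sigma$. Then
$$\sigma(t)=0\qquad\text{for all }t\ge t_1+4S(t_1)/\varepsilon .$$
The bound $|\dot\varphi|\le L$ is needed here only for $t\ge t_1$.

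*Proof.* Put $M=\sum\mu_n|\eta_n|\in[0,\infty]$.

*Step 1: summation over excursions.* Let $t_2>t_1$ be a zero, and let $Z$ be the zero set of $\sigma$ in $[t_1,t_2]$. The claim is that
$$S(t_2)+\int_ZM+\frac\varepsilon4\,\big|[t_1,t_2]\setminus Z\big|\le S(t_1).\tag{14}$$
Almost everywhere on $Z$ one has $\dot\sigma=0$. Thus, for each $n$,
$$|\eta_n(t_2)|-|\eta_n(t_1)|=\sum_I\Delta_I|\eta_n|-\int_Z\mu_n|\eta_n|,$$
where $\Delta_I$ is the increment over the excursion $I$. Summation over $n$ and Lemma 4 give (14), provided the two sums can be exchanged. By (12), $\Delta_I|\eta_n|\le N_n(I)$. It therefore suffices to show that $\sum_nN_n(I)\le C|I|$.

The function $\dot W$ is positive and decreasing, and $\dot\delta$ is bounded on $[t_1/2,t_2]$. Differentiating (5) and using $s\le CW(s)$ on bounded intervals gives
$$|\dot\sigma(t+s)-\dot\sigma(t)|\le CW(s),\qquad t_1\le t\le t+s\le t_2 .$$
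On an excursion of length $\ell$, the derivative $\dot\sigma$ vanishes somewhere. Hence $|\sigma|\le CW(\ell)s$ at distance $s$ from its right end. By (12) and (10),
$$\sum_nN_n\le CW(\ell)\int_0^\ell s|\dot\Pi(s)|\,ds\le CW(\ell)\int_0^\ell\Pi\le C(\Pi*W)(2\ell)\le2C\ell .$$
This proves (14).

*Step 2: the zeros are unbounded.* If $\sigma$ were eventually positive, then eventually $\dot\delta\le-(\lambda_3-L)$. Formula (5) would give $\sigma\to-\infty$, a contradiction. The negative case is symmetric.

*Step 3: a zero $T\ge t_1$ with $M(T)\le\varepsilon/2$ is followed by permanent sliding.* For $t\ge T$ put
$$\hat\eta_n(t)=\eta_n(t)-\eta_n(T)e^{-\mu_n(t-T)},\qquad \hat\delta=k_0\sigma+\sum_n\hat\eta_n .$$
These functions satisfy (9) with the same $\sigma$, and $|\dot{\hat\delta}-\dot\delta|\le M(T)$. Hence $\hat\delta$ satisfies the inclusion in (3) with disturbance bound $L+\varepsilon/2$.

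The proof of (14) used only (9), that inclusion and the regularity of $\sigma$. It therefore applies to $\hat S=\sum|\hat\eta_n|$, with $\varepsilon/2$ in place of $\varepsilon$. Since $\hat S(T)=0$, there is no excursion after $T$. By Step 2, $\sigma=0$ on $[T,\infty)$.

*Step 4: the time bound.* Let $T\in[t_1,\infty]$ be the infimum of the zeros considered in Step 3. At all zeros in $[t_1,T)$ one has $M>\varepsilon/2$. For every zero $t_2\in[t_1,T]$, (14) therefore gives $t_2-t_1\le4S(t_1)/\varepsilon$. By Step 2, $T$ is finite. It is then itself a zero and satisfies the same bound. ∎

**Theorem 2.** If $\gamma>0$, (M) holds and $\lambda_3>\bar\kappa L$, then (3) is robustly sliding with rate $\mu_1$.

*Proof.* Let $\Gamma(0)\le R$ and $\tau=R^{1/3}$. Suppose that $\sigma$ has no zero in $[\tau,t]$, where $t\ge2\tau$, and take it positive by symmetry. Concavity gives $\int_0^{t-\tau}W\ge tW(t)/8$. Thus (5) implies
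$$\frac{\lambda_3-L}8\,t\le\frac{|\sigma_0(t)|}{W(t)}+\int_0^\tau|\dot\delta|\le CR(1+\tau^{-3/2})+C_\tau(R+\tau).$$
Hence there is a zero $t_1\in[\tau,\bar t(R)]$, where $\bar t(R)$ is finite and tends to zero with $R$. By (6),
$$S(t_1)\le\|h\|\,C_{\bar t}\big(R/\tau+\sqrt{\bar t}\,\big),$$
which is also finite and tends to zero with $R$. Lemma 5 provides $T=T(R)$.

Up to time $T$, (6) gives $\Gamma\le C_T(R+T)$. Afterwards $z\in V_0$, so $(z,e_n)$ and $\eta_n$ both evolve by the factor $e^{-\mu_n(t-T)}$. Moreover $|\delta|\le S$ there, and $S(T)\le S(t_1)$ by (14). This provides $B(R)$. ∎

### C. The phase criterion

**Theorem 3.** For every plant of the form (3) and every $\lambda_2\ge0$,
$$\kappa_*<\infty\iff\gamma>0 .$$
If $\gamma=0$, arbitrarily small self-oscillations occur for every relay gain. If $\gamma>0$ and $\lambda_2=0$, then
$$\frac2{\pi\gamma}\le\kappa_p\le\kappa_*\le2\kappa_p\le\frac2\gamma .\tag{15}$$

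*Proof.* If $\gamma=0$, the infimum in (4) is approached as $\omega\to\infty$. Lemma 2 gives $\kappa_0=\infty$, and Theorem 1(b) applies. The chain (15) follows from Lemmas 2 and 3 and Theorems 1(a) and 2.

It remains to treat $\gamma>0$, $\lambda_2>0$. Consider the Popov-type functional
$$\mathcal E=\tfrac12\|p\|^2+\tfrac{\lambda_2}2\sigma^2+\lambda_3|\sigma|+\epsilon\Big[\sigma\,(p,h)+\tfrac{k_0}2\sigma^2\Big].$$
Since $(p,h)=\delta-k_0\sigma$, almost everywhere
$$\dot{\mathcal E}=-a(p,p)+\dot\sigma\dot\varphi+\epsilon\big[\dot\sigma\,(p,h)-\lambda_2\sigma^2-\lambda_3|\sigma|+\sigma\dot\varphi\big].$$
Now $\dot\sigma^2+\|p\|^2\le Ca(p,p)$. For small $\epsilon>0$, the functional $\mathcal E$ is therefore equivalent to $\|p\|^2+\sigma^2+\lambda_3|\sigma|$, and
$$\dot{\mathcal E}\le-C_1\mathcal E+C_2L^2 .$$
None of these positive constants depends on $\lambda_3$ or $L$.

The region $\mathcal E\le2C_2L^2/C_1$ is invariant. In it $\lambda_2|\sigma|\le C_3L$, with $C_3$ again independent of $\lambda_3$ and $L$. By (6), all solutions with $\Gamma(0)\le R$ are in this region by some time $\tau(R)\ge R^{1/3}$, and $\tau(R)=R^{1/3}$ can be taken for small $R$.

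From that time on, regard $\dot\varphi-\lambda_2\sigma$ as the disturbance derivative of a loop without linear integral action. The proof of Theorem 2, with $\tau=\tau(R)$, gives $\kappa_*\le(1+C_3)\bar\kappa<\infty$. ∎

## V. ROBUST TRACKING FOR THE HEAT EQUATION

### A. A bound independent of the integral gain

**Lemma 6.** Let $\gamma>0$, and let $W(t)/\sqrt t$ be nonincreasing. Then $\bar\kappa\le3/2$, and (M) holds for every $\lambda_2\ge0$.

*Proof.* On $[0,\ell]$ one has $\chi_\ell(s)\ge2\sqrt{s/\ell}$. The map $x\mapsto\frac32x-|x|$ is increasing, and
$$\int_0^1(2\sqrt\theta-1)\,d\theta=\frac13,\qquad \int_0^1|2\sqrt\theta-1|\,d\theta=\frac12 .$$
Hence $\bar\kappa\le3/2$.

To prove (M), fix $\ell$. For $b>0$ define, on $[0,\infty)$,
$$U_b=W*(\chi_b-1),\qquad X_b=\chi_b+\lambda_2\Big[\frac{U_b(b)}{W(b)}W-U_b\Big].$$
Then $X_b(b)=2$, and $X_b=\beta W-W*g$ for some $\beta$, with $g=\lambda_2(\chi_b-1)$.

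*Step 1: $X_b\ge\chi_b$ on $[0,b]$.* The quotient $W(b-s)/\sqrt{b-s}$ is nondecreasing in $s$. The function $2\sqrt{s/b}-1$ changes from negative to positive at $b/4$. Therefore
$$U_b(b)\ge\frac{W(3b/4)}{\sqrt{3b/4}}\int_0^b\sqrt{b-s}\,\big(2\sqrt{s/b}-1\big)\,ds>0,$$
because the integral equals $(\pi/4-2/3)b^{3/2}$. This settles the points where $U_b(t)\le0$.

If $U_b(t)>0$, then $t$ exceeds the zero $s_0$ of $\chi_b-1$. Since $W$ is log-concave, $Q(s)=W(b-s)/W(t-s)$ is nondecreasing on $[0,t)$. Hence
$$U_b(b)\ge\int_0^tQ(s)W(t-s)(\chi_b(s)-1)\,ds\ge Q(s_0)U_b(t)\ge\frac{W(b)}{W(t)}U_b(t),$$
as required. In particular, for $b\le\ell$ one has $X_b\ge\chi_\ell$ and $g\le\lambda_2(X_b-1)$ on $[0,b]$.

*Step 2: the upper bound.* Call $b$ good if $X_b<2$ on $[0,b)$ and $\dot X_b(b)>0$. The function $X_b(t)$ is jointly continuous, and smooth for $t>0$, so the good values form an open set. On $(0,b]$,
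$$\dot X_b\ge\frac{2\dot W(b)}{W(b)}-\lambda_2W(b),$$
so all small $b$ are good. If $\ell$ is good, $\chi=X_\ell$ satisfies (M).

Otherwise take the least $b\le\ell$ that is not good. By continuity, $X_b\le2$ on $[0,b]$, and there is $t_*\in(0,b]$ with $X_b(t_*)=2$ and $\dot X_b(t_*)=0$. Let $\chi=X_b$ up to $t_*$ and $\chi=2$ afterwards. Then $\chi_\ell\le\chi\le2$ on $[0,\ell]$.

*Step 3: the condition after $t_*$.* Put $\Lambda=k_0\chi+\Pi*\dot\chi$. By (10), $\chi=\dot W*\Lambda$, and $\Lambda=\beta-1*g$ on $(0,t_*]$. For $t>t_*$, integration by parts gives
$$\Lambda(t)=2k_0+\sum_nb_ne^{-\mu_nt}\Big[2+\mu_n\int_0^{t_*}e^{\mu_ns}(2-\chi(s))\,ds\Big].$$
Thus $\Lambda$ is convex and decreasing there.

As $t\downarrow t_*$, one has $\dot X_b(t)=O(t-t_*)$. Since $\Pi$ is integrable, $\Lambda$ differs from $k_0X_b+\Pi*\dot X_b=\beta-1*g$ by $o(t-t_*)$. Hence $\Lambda$ is continuous at $t_*$, with right derivative $-g(t_*)\ge-\lambda_2$. Convexity gives
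$$-\dot\Lambda\le\lambda_2=\lambda_2(\chi-1)\qquad(t>t_*).$$
Therefore $\chi=\beta W+W*\dot\Lambda$ satisfies (M), with $-\dot\Lambda$ in the role of $g$. ∎

### B. Gain conditions in one dimension

**Theorem 4.** Consider the loop (1), (2) with any $d,D,k>0$ and $\lambda_2\ge0$.

1. If $\lambda_3\le1.28L$, there are admissible periodic disturbances for which the error dynamics have nonzero periodic solutions of arbitrarily small size.
2. If $kD\ge1$ and $\lambda_3>\frac32L$, the loop is robustly sliding with rate $\mu_1=d\pi^2/(4D^2)$. In particular, $u(D,t)=\bar u(D,t)$ after a finite time, and $|u(0,t)-r(t)|=O(e^{-\mu_1t})$.

Thus $1.28<\kappa_*\le1.5$ whenever $kD\ge1$.

*Proof.* Here
$$G(s)=\frac1{k+\sqrt{s/d}\,\tanh(D\sqrt{s/d})},\qquad G(i\omega)\sim e^{-i\pi/4}\sqrt{d/\omega}\quad(\omega\to\infty).$$
In particular, $\gamma>0$.

*Part 1.* Take $\theta=1/5$ in (8) and let $\ell\to0$. This gives
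$$\kappa_0\ge\frac{\sum_{n=1,3,\dots}n^{-5/2}\cos(n\pi/5-\pi/4)}{2^{-1/2}(1-2^{-5/2})\zeta(5/2)} .$$
The denominator is less than $0.7809$.

In the numerator, the cosines repeat in blocks of five terms. Their partial sums within a block are, to two decimals, $0.99$, $1.44$, $0.73$, $-0.16$, and finally exactly $0$. The weights $n^{-5/2}$ are decreasing and convex, so summation by parts shows that every block contributes a positive amount. The first two blocks exceed $0.9979$ and $0.0017$. Hence
$$\kappa_0>0.9996/0.7809>1.28,$$
and Theorem 1(b) applies.

*Part 2.* By Lemma 6 and Theorem 2, robust sliding follows from $W-2t\dot W\ge0$. After rescaling, $d=D=1$ and $k\ge1$. The Laplace transform of $W-2t\dot W$ is then
$$\frac{G(s)}s+2G'(s)=G(s)^2\Big[\frac ks-\operatorname{sech}^2\sqrt s\Big].$$
Inverting $\operatorname{sech}^2\sqrt s=4\sum_{n\ge1}(-1)^{n-1}ne^{-2n\sqrt s}$ term by term gives
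$$W-2t\dot W=\dot W*\dot W*(k-\vartheta),\qquad \vartheta(t)=\frac4{\sqrt\pi}\,t^{-3/2}\sum_{n\ge1}(-1)^{n-1}n^2e^{-n^2/t}.$$
The sequence $n^2e^{-n^2/t}$ is unimodal, so its alternating sum is bounded by its largest term. Maximizing each term over $t$ yields
$$\vartheta(t)\le\frac4{\sqrt\pi}\Big(\frac3{2e}\Big)^{3/2}<0.93<k .$$
This proves the required inequality.

During sliding, $\tilde u$ solves the heat equation with $\tilde u_x(0,t)=\tilde u(D,t)=0$. Its first eigenvalue is $d\pi^2/(4D^2)$, and its eigenfunction expansion gives the bound at $x=0$. ∎

**Remark 1.** For (1), the numbers $\pm\eta_n$ are the coefficients of $\tilde u_x$ in the basis $\sin((n-\frac12)\pi x/D)$. Thus $S$ is the sum of the absolute Fourier coefficients of the heat flux error.

**Remark 2.** Part 1 disproves [1, Theorem 3] for all PI gains allowed there. The proof in [1] uses $-\sigma\delta\le-(\sigma^2+\delta^2)/2$, which fails unless $\sigma=\delta$. The simulation in [1] has $kD=10/9$, $L=2.01$ and $\lambda_3=2.5<1.25L$. That gain is reported to reject the particular disturbance simulated, but it cannot reject all disturbances with the same Lipschitz bound. Any $\lambda_3>3.015$ does.

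**Remark 3.** The tuning $k\ge1/D_m$, $\lambda_3>3L/2$ requires only $L$ and a lower bound $D_m$ on the length. The reference pair $(\bar u,\bar q)$ is assumed to solve the true undisturbed plant; errors in the motion planning are not treated here.

### C. Several space dimensions

Let $\Omega\subset\mathbb R^N$ be a bounded connected Lipschitz domain, and consider $\varrho(x)u_t=\operatorname{div}(\mathsf K(x)\nabla u)$. The capacity $\varrho$ and the symmetric conductivity matrix $\mathsf K$ are measurable, bounded and uniformly positive. Take $H=L^2(\Omega,\varrho\,dx)$, $V=H^1(\Omega)$, $k>0$ and
$$a(w,w)=\int_\Omega\mathsf K\nabla w\cdot\nabla w+k\langle c,w\rangle^2 .$$
A collocated actuator and sensor with an $L^2$ profile $\psi$ of nonzero mean correspond to
$$\langle c,w\rangle=\int_{\partial\Omega}\psi w\quad\text{(boundary)},\qquad \langle c,w\rangle=\int_\Omega\psi w\quad\text{(in-domain)}.$$
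In both cases $a$ is coercive, by Poincaré's inequality.

**Corollary 1.** Let $\lambda_2\ge0$. Under boundary actuation, the loop is robustly sliding for all sufficiently large $\lambda_3$. Under in-domain actuation, it admits self-oscillations for every $\lambda_3$.

*Proof.* In the in-domain case $c\in H$, so $\gamma=0$ and Theorem 3 applies. In the boundary case, for real $s\ge1$,
$$G(s)=\max_{w\ne0}\frac{\langle c,w\rangle^2}{a(w,w)+s\|w\|^2}.$$
The trace inequality $\|w\|^2_{L^2(\partial\Omega)}\le C\|w\|\,\|w\|_{H^1}$ gives $G(s)\le Cs^{-1/2}$. The trial function $w=\exp(-\sqrt s\operatorname{dist}(x,\partial\Omega))$ gives $G(s)\ge s^{-1/2}/C$.

Hence there is $P>1$ with $PG(Ps)\ge2G(s)$ for all $s\ge1$. It follows that
$$\frac{|G(is)|}{\sqrt2}\le G(s)\le PG(Ps)-G(s)=\sum_j\frac{(P-1)c_j^2\alpha_j}{(Ps+\alpha_j)(s+\alpha_j)}\le(P-1)\operatorname{Re}G(is).$$
Thus $\gamma>0$, and Theorem 3 applies again. ∎

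## VI. CONCLUSIONS

For the self-adjoint collocated plants considered, a PI controller with an integrated relay of sufficiently large gain rejects all disturbances with a given Lipschitz bound exactly when the phase deficit is positive. The control signal is continuous, no derivative is measured, and the measured error vanishes in finite time. Without the linear integral term, the critical gain is at most twice the gain below which the symmetric self-oscillations exist.

For the one-dimensional heat equation with $kD\ge1$, the critical ratio lies in $(1.28,1.5]$ for every integral gain. Its exact value remains open. In particular, it is not known whether the symmetric oscillations of Section III are the first obstruction to sliding.
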